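# Conflict Analysis for Linear Timed Contract Automata with One Resettable Clock Is Equivalent to the Existential Theory of the Reals with Integer Powers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Timed contract automata allow arbitrary predicates over their clocks, one of which is never reset. The conflict analysis published for them is sound but incomplete. We determine what a complete analysis involves when there is one resettable clock. For linear predicates, the existence of a conflict is equivalent, under computable many-one reductions, to the existential theory of the real field with predicates for the integer powers of rationals given in the input. A complete analysis would therefore solve arbitrary $S$-unit equations over $\mathbb Q$, a problem which we do not settle. For the same automata, it is undecidable whether some conflict leaves an obligation impossible to meet. Ordinary conflict detection becomes undecidable with polynomial predicates, or with linear predicates and a second resettable clock. We also give sound and complete algorithms for both kinds of conflict with one resettable clock, when the predicates are linear and their rates are powers of a single rational, or polynomial with a minimum delay between resets.

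## 1. Introduction

Norms with real-time deadlines have been formalised in defeasible logic [13], in C-O Diagrams [8] and in timed contract automata [7], which attach obligations, permissions and prohibitions to the states of a timed automaton. A basic question about such a contract is whether it can put opposing norms in force together.

Azzopardi and Pace [3] gave a conflict analysis for timed contract automata which finds every conflict but may raise false alarms. They suggested that a translation to timed automata might make it complete. They also left open a more lenient notion of conflict, which disregards a clash if the obligation can still be met, and proposed looking for impossibility results.

The region construction [1] applies when predicates compare clocks, or their differences, with rational constants. The formalism makes no such restriction, and contracts do not always respect it. A notice period may be proportional to the age of the agreement, and a reminder may fall halfway between the previous one and an expiry date. These clauses need only the global clock and one resettable clock, as in the case study of [3], but they need general linear predicates.

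Existing results do not cover this case. Timed automata with guards $x+y\bowtie c$ have decidable reachability with two clocks and undecidable reachability with four [5], recently improved to three [18]. With one resettable clock, the only real number remembered is the date of the last reset. The automaton is thus a one-dimensional piecewise affine system, of the kind whose reachability problem goes back to [17], with the strong restriction that its variable can only increase.

In this paper we show that such systems still capture exactly the existential theory of the reals with integer powers, which we call $\mathrm{Pow}$. Calling a conflict *fatal* if its obligation can no longer be met, we prove the following.

| Resettable clocks | Predicates | Conflict | Fatal conflict |
|---|---|---|---|
| 1 | linear, rates are powers of one rational | decidable | decidable |
| 1 | polynomial, minimum delay between resets | decidable | decidable |
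| 1 | linear | **equivalent to $\mathrm{Pow}$** | **undecidable** |
| 1 | polynomial | **undecidable** | undecidable |
| 2 | linear | undecidable | undecidable |

The main difficulty is to make a single increasing date hold many unknowns and check relations between them. We do this with a bound on the number of solutions of unit equations [12], using vanishing subsums much as in [10].

Several other ingredients have precedents. Cylindrical decomposition was used for polynomial guards in [6], and one-dimensional affine cycles were accelerated in [2]. Reductions from open Diophantine problems to verification problems appear in [21]. Two independent power predicates make the full first-order theory undecidable over the reals [14] and over the integers [15], while existential Presburger arithmetic with two such predicates is decidable [16].

Sections 2 and 3 fix the model and the two notions of conflict. Section 4 translates automata into formulae, and Section 5 translates back. The main results are derived in Section 6 and illustrated in Section 7, and Section 8 concludes. The longer proofs are in the appendix.

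## 2. Background

We use the model of [3], which has no timeouts. There are finitely many *labels*, each consisting of a party and an action or attempted action. A *timed trace* is a finite sequence of events $(\ell,t)$ with positive, strictly increasing dates $t$. The global clock $\gamma$ is never reset, and we call the other clocks *resettable*. A *norm* is an obligation $\mathcal O_\tau(\ell)$, a permission $\mathcal P_\tau(\ell)$ or a prohibition $\mathcal F_\tau(\ell)$, where $\tau$ is a clock predicate.

**Definition.** A *timed contract automaton* has finitely many states, one of them initial, and finitely many transitions. Each transition carries a label, a guard, and resets of clocks to rational constants. At most one outcome is enabled for each state, label and valuation. Each state $q$ has finite sets $\mathit{pers}(q)$ and $\mathit{eph}(q)$ of persistent and ephemeral norms.

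A *configuration* $(q,v,P,E)$ consists of a state, a clock valuation, and the active persistent and ephemeral norms. Initially all clocks are zero and the norms are those of the initial state. An event $(\ell,t)$ advances the clocks to the valuation $w$ with $w(\gamma)=t$, and then causes a deontic step followed by a temporal step.

**Deontic semantics:** The predicate $\tau$ has *expired* if it is false at $w$ and after every further delay.

- An obligation $\mathcal O_\tau(\ell')$ is violated if $\tau$ has expired. It is satisfied if $\ell=\ell'$ and $\tau(w)$.
- A prohibition $\mathcal F_\tau(\ell')$ is violated if $\ell=\ell'$ and $\tau(w)$. It is satisfied if $\tau$ has expired.
- A permission $\mathcal P_\tau(\ell')$ is violated if $\ell$ is the attempt of $\ell'$ and $\tau(w)$. It is satisfied if $\tau$ has expired.

Violating an active norm ends the run. Otherwise the satisfied norms are removed.

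**Temporal semantics:** If a transition to $q'$ is enabled, its resets are applied, $\mathit{pers}(q')$ is added to $P$, and $E$ becomes $\mathit{eph}(q')$. Otherwise the state is unchanged.

**Predicates:** An automaton is *linear* (*polynomial*) if its predicates are Boolean combinations of linear (polynomial) inequalities with rational coefficients. Suppose that $x$ is the only resettable clock. An atom $\alpha_1\gamma+\alpha_2x\bowtie c$ has *rate* $\alpha_2/(\alpha_1+\alpha_2)$ if this number is defined and positive, and has no rate otherwise. For example, $x\le 15$ has rate $1$ and $x\le\gamma/10$ has rate $10/9$.

A polynomial automaton is *spaced* if $x$ is reset only to zero and every resetting guard implies $x\ge\delta$, for a given rational $\delta>0$. Reset-free automata are spaced.

**Integer powers:** Our formulae are over $(\mathbb R,+,\cdot,<)$ with rational constants and a predicate for $a^{\mathbb Z}$ for each rational *base* $a>1$. The problem $\mathrm{Pow}$ asks whether a given existential sentence is true. The bases are part of the input.

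An *exponential sum* is a function $F(n)=\sum_j c_j\chi_j(n)$ on $\mathbb Z^d$, where $c_j\in\mathbb Q$ and $\chi_j(n)=\prod_i a_{ji}^{n_i}$ with positive rationals $a_{ji}$. These functions form a ring. A *condition* is a Boolean combination of statements $F>0$ and $F=0$.

We use quantifier elimination and cylindrical decomposition for the real field [4], Parikh's theorem, and the following two results.

**Fact 1** [9]. For rational $b>1$, the first-order theory of $(\mathbb R,+,\cdot,<,b^{\mathbb Z})$ is decidable. (The proof is written for $b=2$ and applies to any such $b$.)

**Fact 2** [12]. Let $\Gamma\le\mathbb Q_{>0}$ have rank $k$, and let $c_1,\dots,c_n$ be non-zero rationals. The equation $c_1y_1+\dots+c_ny_n=1$ has at most $\exp((6n)^{3n}(nk+1))$ solutions in $\Gamma^n$ that are *non-degenerate*, meaning that no non-empty subsum on the left vanishes.

## 3. Normative Conflicts

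The first definition is that of [3].

**Definition 1.** An automaton *has a conflict* if some reachable configuration $(q,v,P,E)$ contains a prohibition $\mathcal F_{\tau'}(\ell)$ together with $\mathcal O_\tau(\ell)$ or $\mathcal P_\tau(\ell)$, where $\tau(v)$ and $\tau'(v)$ both hold.

The lenient alternative is described only informally in [3]. We formalise it as follows.

**Definition 2.** A conflict between $\mathcal O_\tau(\ell)$ and a prohibition is *fatal* if no violation-free continuation from that configuration performs $\ell$ at a valuation satisfying $\tau$.

Every fatal conflict is a conflict. In this respect the notion differs from rt-inconsistency [22], which counts any configuration from which a violation is inevitable, whether or not two norms clash there.

## 4. From Clock Resets to Integer Powers

Fix a polynomial automaton $M$ with one resettable clock $x$. As in the flattening of [3], we absorb the active norms into the state. A *mode* is a tuple $s=(q,P,E,c)$, where $c$ is the constant to which $x$ was last reset. A configuration is then a triple $(s,r,t)$, where $r$ is the date of the last reset, $\gamma=t$ and $x=t-r+c$. Initially $r=t=c=0$.

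**Abstracting dates:** For each $c$, every predicate defines a subset of the $(r,t)$-plane. Compute a cylindrical decomposition adapted to these sets and to the diagonal $t=r$. It cuts the $r$-axis into finitely many points and open intervals. Above each of these lies a finite ordered stack of *cells*, alternately open bands and graphs of functions, on which all predicates are constant.

If $M$ is linear, we use the lines of its atoms, the diagonal, and the vertical lines through their intersections. In either case, fix a rational $B>0$ beyond all cut points of the $r$-axis.

A *leg* is a non-empty violation-free run in which no event, except possibly the last, resets $x$.

**Lemma 1.** *Let $r\le t<t'$. Whether some leg from $(s,r,t)$ ends at date $t'$ in mode $s'$ with a reset depends only on $s$, $s'$ and the cells of $(r,t)$ and $(r,t')$, and is computable from them. The same holds for legs without a reset.*

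**Accelerating resets:** Write $(s,r)\to(s',r')$ if a leg ending in a reset leads from $(s,r,r)$ to $(s',r',r')$. For fixed modes this relation is a union of cells, and it implies $r<r'$.

**Lemma 2.** *Let $M$ be linear or spaced. For all modes $s,s'$, one can compute an existential formula defining*
$$\{(r,r') : 0\le r\le r'\le B,\ (s,r)\to^*(s',r')\}.$$
*In the linear case its bases lie in the multiplicative group generated by the rates of $M$. In the spaced case it needs no power predicates.*

The proof shows that, within a short interval of dates, each reset multiplies the distance to one fixed date by some factor. These multiplications commute.

**Theorem 1.** *For a linear or spaced automaton $M$ with one resettable clock, one can compute an existential sentence which holds iff $M$ has a conflict, and a first-order sentence which holds iff $M$ has a fatal conflict. Their bases are as in Lemma 2.*

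*Proof.* Call a set $X$ of configurations *uniform* if, for $r>B$, membership of $(s,r,t)$ depends only on $s$ and the cell of $(r,t)$. We represent such a set by a formula together with its finite table for $r>B$. Let $\mathit{Pre}(X)$ be the set of configurations from which $X$ is reachable by zero or more events. We show that it is uniform and compute its representation.

Two configurations with $r>B$ and the same mode and cell can match each other's events by choosing dates in the same cells. After a reset, both lie in the unbounded diagonal cell. Hence $\mathit{Pre}(X)$ is uniform, and its table is found by searching a finite graph.

Put $Y=X\cup(\mathit{Pre}(X)\cap\{r>B\})$, and let $Y'$ consist of the configurations that reach $Y$ by at most one leg. Split a run at its first and last resets dated at most $B$, if there are any. This shows that a configuration is in $\mathit{Pre}(X)$ iff either

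- it is in $Y'$, or
- a leg takes it to some $(s_1,r_1,r_1)$, where $(s_1,r_1)\to^*(s_2,r_2)$ for some $r_2\le B$ with $(s_2,r_2,r_2)\in Y'$.

Lemmas 1 and 2 turn this into a formula, which is existential if the formula for $X$ is.

Let $C$ be the set of conflicting configurations. For an obligation $o$, let $C_o$ be the set where $o$ conflicts with a prohibition, and let $D_o$ be the set from which one non-violating event satisfies $o$. In each mode these sets are unions of cells. The required sentences state that the initial configuration belongs to $\mathit{Pre}(C)$ and to $\mathit{Pre}\big(\bigcup_o(C_o\setminus\mathit{Pre}(D_o))\big)$ respectively. ∎

## 5. From Integer Powers to Clock Resets

We now build automata. Unless stated otherwise, each transition has its own label and resets $x$ to zero. Guards are written in terms of $t=\gamma$ and $r=\gamma-x$. An event which enables no transition only advances the date, so it makes no new transition possible.

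**Programs:** A *program* is a finite sequence of instructions acting on one real register $z$:

- *add* $c$, for a rational $c$;
- *test* $z\in I$, for an interval $I$ with rational or infinite endpoints;
- *move* $G$, for a finitely generated group $G\le\mathbb Q_{>0}$, which divides $z$ by a freely chosen $u\in G$.

A *run* executes all the instructions and passes all the tests. It is *$\beta$-bounded* if $|z|<\beta$ before and after each instruction.

**Lemma 3.** *Given a program of length $k\ge1$ and rationals $\beta>0$ and $o\ge0$, one can build a linear automaton fragment without norms which has the following property. Suppose that it is entered by date $o+\beta$ with $r=o+z$, where $|z|<\beta$. Then it can reach its exit with $r=o+6k\beta+z'$ iff the program has a $\beta$-bounded run from $z$ to $z'$. All its transitions occur after date $o+2\beta$.*

**Normalising conditions:** It suffices to simulate one strict inequality at a time.

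**Lemma 4.** *From a condition $\Phi(n)$ one can compute exponential sums $F_1,\dots,F_k$ such that, for every $n$, $\Phi(n)$ holds iff $F_i(n,n')>0$ for some $i$ and some integer vector $n'$.*

**Pebbles:** During a run, let the *head* $h$ be the product of the elements $u$ chosen so far, and put $S=zh$. A move changes $h$ and leaves $S$ fixed, while *add* $c$ increases $S$ by $ch$.

To remember a position of the head, we *drop a pebble* of weight $K$ by adding $-K$. Later we *lift* it by adding $K$. The two contributions to $S$ cancel exactly when the head is in the same position both times. With suitable weights, one final test $z=0$ forces all these cancellations together.

**Lemma 5.** *Let $\Gamma$ be generated by finitely many primes, and let $\xi$ be another prime. Given non-zero rationals $c_1,\dots,c_N$ and classes $l_1,\dots,l_N\in\mathbb N$, one can compute $J$ such that all but at most $J$ integers $\kappa\ge1$ have the following property. Whenever*
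$$\sum_i c_i\,\xi^{\kappa l_i}u_i=0\quad\text{with all }u_i\in\Gamma,$$
*the terms of each class sum to zero.*

We do not need to identify a good $\kappa$. It is enough that one occurs among $1,\dots,J+1$.

**Translation:** Let $F=\sum_{j=1}^m c_j\chi_j$ be an exponential sum on $\mathbb Z^d$, whose first $e$ coordinates are parameters. Scale it so that $\sum|c_j|\le\frac12$. By adding a fresh last coordinate, assume also that one term, the *gauge*, is $0\cdot2^{n_d}$ and that no other term involves $n_d$.

We build one program for each $\kappa\ge1$ and each ordering of the terms. Number the terms in the chosen order, and let $j_0$ be the index of the gauge.

Let $H$ be the group generated by the values of all the $\chi_j$. Choose distinct primes $\omega$ and $\pi_{j,i}$, for $j\le m$ and $i\le d$, which occur in no element of $H$. Write $\pi_j^n=\prod_i\pi_{j,i}^{n_i}$ and $\theta_j(n)=\chi_j(n)\pi_j^n$. Define
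$$R_j=\{\omega^k\pi_j^n\},\qquad G_j=\{\omega^k\theta_j(n)/\theta_{j+1}(n)\}\quad(1\le j<m),\qquad G_0=\langle\omega,\ \pi_{1,i}: i>e\rangle,$$
where $k$ ranges over $\mathbb Z$, $n$ ranges over $\mathbb Z^d$, and $R_j$ is defined for all $j\le m$. Let $\Gamma$ be generated by all primes occurring in these groups or in $H$, and let $\xi$ be a further prime. Note that $2\in\Gamma$.

Let $K_l$ be the unique element of $\xi^{\kappa l}\,2^{\mathbb Z}$ in $[1,2)$, so that $K_0=1$. Give the pebbles $a_1,b_1,\dots,a_m,b_m$ the weights $K_2,\dots,K_{2m+1}$. The program is:

1. Drop $a_1$. For $j=2,\dots,m$, move $H$ and drop $a_j$. Then move $\Gamma$.
2. For $j=m,\dots,1$:
   - (a) Drop $b_j$, move $R_j$, and lift $a_j$.
   - (b) If $j>j_0$, add $K_1c_j$. If $j=j_0$, test $z>0$, and then for $i=m,\dots,j_0+1$ move $\Gamma$ and add $-K_1c_i$.
   - (c) Move $\Gamma$, lift $b_j$, and move $G_{j-1}$.
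3. Add $1$ and test $z=0$.

The pebbles $a_j$ mark the sizes of the terms of $F$. The pebbles $b_j$ force all terms to use the same vector $n$. The large terms are summed on the way down, and the sign is tested when the head reaches the size of the sum, which the gauge marks. The sum is then removed, so that the head can descend further without making $z$ large.

For $\nu\in\mathbb Z^e$, let $[\nu]$ be the unique number in $[1,\omega)$ of the form $\omega^k\prod_{i\le e}\pi_{1,i}^{\nu_i}$.

**Theorem 2.** *From a condition $\Phi(\nu,\mu)$ one can compute the primes defining $[\nu]$, integers $\beta>\omega$ and $J$, and finite sets of programs $\Pi_\kappa$ for $\kappa\ge1$, each program ending with the test $z=0$, such that:*

1. *If $\exists\mu\,\Phi(\nu,\mu)$, then for every $\kappa$ some program in $\Pi_\kappa$ has a $\beta$-bounded run from $-[\nu]$.*
2. *All but at most $J$ values of $\kappa$ satisfy the following for every $\nu$: if some program in $\Pi_\kappa$ has a run from $-[\nu]$, then $\exists\mu\,\Phi(\nu,\mu)$.*

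The proof applies the translation to the sums supplied by Lemma 4.

## 6. Conflict Analysis

We start with the complete algorithms.

**Theorem 3.** *For automata with one resettable clock, the existence of a conflict and of a fatal conflict are both decidable if (i) the automaton is linear and all its rates are integer powers of one rational, or (ii) it is polynomial and spaced.*

*Proof.* Apply Theorem 1. In case (i), every base is $b^k$ for a single rational $b>1$, and $y\in(b^k)^{\mathbb Z}$ is expressed by $\exists u\in b^{\mathbb Z}\ (y=u^k)$. Fact 1 then decides both sentences. In case (ii), they are sentences about the real field. ∎

**Theorem 4.** *The existence of a conflict in a linear timed contract automaton with one resettable clock is equivalent to $\mathrm{Pow}$ under computable many-one reductions. The reduction from $\mathrm{Pow}$ uses only two norms, both ephemeral.*

*Proof.* Theorem 1 gives one direction. For the other, take an existential sentence in negation normal form. Replace $y\in a^{\mathbb Z}$ by $\exists n\in\mathbb Z\,(y=a^n)$, and replace its negation by
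$$y\le0\ \lor\ \exists n\in\mathbb Z\,(a^n<y<a^{n+1}).$$
Move the integer quantifiers to the front and eliminate the real ones. The result is $\exists\mu\,\Phi(\mu)$ for a condition $\Phi$.

Apply Theorem 2 with $e=0$, so that $[\nu]=1$. Pad all programs to a common length with *add* $0$. Using Lemma 3, build an automaton which starts with $z=0$ and, for each of $\kappa=1,\dots,J+1$ in turn, adds $-1$ and runs a freely chosen program from $\Pi_\kappa$. Its last state carries $\mathcal O_{\mathit{true}}(\ell)$ and $\mathcal F_{\mathit{true}}(\ell)$.

If the sentence is true, every stage can be completed, so there is a conflict. If there is a conflict, the stage of some non-exceptional $\kappa$ was completed, so the sentence is true. ∎

For a finite set $S$ of primes, an *$S$-unit* is a non-zero rational whose numerator and denominator involve only primes in $S$.

**Corollary 1.** *A sound and complete conflict analysis for linear automata with one resettable clock would give an algorithm which, given $S$ and non-zero rationals $c_1,\dots,c_n$, lists all non-degenerate solutions of $\sum c_iy_i=1$ in $S$-units.*

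*Proof.* There are finitely many such solutions, by Fact 2 applied to each choice of signs. The existence of one outside a given finite list is an instance of $\mathrm{Pow}$. Enumerate solutions until the answer is negative. ∎

The known finiteness proofs for three or more unknowns are ineffective in general [11], and we know of no algorithm for this problem with $S$ in the input.

For fatal conflicts we obtain unconditional undecidability. We need a version of the undecidability phenomenon of [14, 15] with a specific quantifier prefix.

**Lemma 6.** *Given a condition $\Phi(\nu,\mu)$, it is undecidable whether $\exists\nu\,\forall\mu\,\neg\Phi(\nu,\mu)$.*

The proof reads a Turing machine computation from the gaps between numbers $2^a3^b$, using the successor rule familiar from the three-distance theorem.

**Theorem 5.** *The existence of a fatal conflict is undecidable for linear timed contract automata with one resettable clock.*

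*Proof.* Apply Theorem 2 to $\Phi(\nu,\mu)$. Using Lemma 3, the automaton starts with $z=0$ and executes
$$\textit{add }{-1};\quad \textit{move }\langle\omega,\pi_{1,1},\dots,\pi_{1,e}\rangle;\quad \textit{test }{-\omega}<z\le-1.$$
The possible results are exactly the numbers $-[\nu]$. By one of $J+1$ copies of *add* $0$, it then enters a state $q_\kappa$ with $1\le\kappa\le J+1$. From there it runs any program in $\Pi_\kappa$ and reaches a final state.

Let $o$ be the offset at the states $q_\kappa$, and put $T_1=o+\beta$. These states are entered before $T_1$ and can be left only after $T_1$. Choose $T>T_1$ later than every possible arrival at the final state. Add the following norms.

- Each $q_\kappa$ carries the persistent obligation $\mathcal O_{\gamma\le T_1\lor\gamma>T}(\mathit{pay})$ and the ephemeral prohibition $\mathcal F_{\gamma\le T_1}(\mathit{pay})$.
- Each non-final state carries the ephemeral obligation $\mathcal O_{\gamma\le T}(\mathit{wait})$. It also has an unguarded, non-resetting self-loop on $\mathit{wait}$, which reinstates this obligation.

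Conflicts occur exactly in the states $q_\kappa$ at dates up to $T_1$. Payment by $T_1$ is prohibited there, and in a non-final state every event after $T$ is a violation. So the payment obligation can be met iff the final state can be reached.

A fatal conflict therefore exists iff, for some $\nu$ and some $\kappa\le J+1$, no program in $\Pi_\kappa$ has a $\beta$-bounded run from $-[\nu]$. By Theorem 2 this is equivalent to $\exists\nu\,\forall\mu\,\neg\Phi(\nu,\mu)$, and Lemma 6 applies. ∎

Finally, relaxing either restriction in Theorem 4 makes ordinary conflict detection undecidable.

**Theorem 6.** *The existence of a conflict is undecidable for (i) polynomial automata with one resettable clock, and (ii) linear automata with two resettable clocks.*

*Proof.* It suffices to show that reaching a designated state is undecidable, since we can place two opposing norms there.

(i) Solvability in $\mathbb N$ of a system of integer equations of degree at most two is undecidable [19]. With unknowns $n_1,\dots,n_d$ and $n_0=1$, view such a system as a homogeneous linear system in the products $n_in_j$ for $i\le j$.

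Put $D=2^{d+1}+1$ and $\eta_i=2^{2^i/D}$. The sums $2^i+2^j$ with $i\le j\le d$ are distinct and smaller than $D$, and $2^{1/D}$ has degree $D$. Hence the numbers $\eta_{ii}=\eta_i^2$ and $\eta_{ij}=2\eta_i\eta_j$, for $i<j$, are linearly independent over $\mathbb Q$.

Let $L$ be the additive group of sums $\sum m_{ij}\eta_{ij}$, where $(m_{ij})$ is an integer solution of the linear system. Compute positive generators $\lambda_1,\dots,\lambda_k$ of $L$. For $y=\sum_{i=0}^d n_i\eta_i$ we have $y^2=\sum_{i\le j}n_in_j\eta_{ij}$. Thus $n$ solves the original system iff $y^2\in L$.

The automaton performs these phases:

1. Set $y=\eta_0$, and repeatedly add any of $\eta_1,\dots,\eta_d$.
2. Replace $y$ by $y^2+1$, and repeatedly add any of the $\lambda_i$.
3. Repeatedly subtract any of the $\lambda_i$, keeping $y\ge1$, and finally test $y=1$.

It can finish iff the system is solvable. In the first two phases, represent $y$ by the date $r=1-1/y$. A reset at $t=2-r$ changes the representation to $r=1+1/y$, which is used in the third phase. Every operation strictly increases the date, and the final guard is $r=2\land t=3$. Each guard is definable in the real field, so quantifier elimination turns it into a polynomial predicate with rational coefficients.

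(ii) We use Minsky's prime-power encoding of two-counter machines [20]. Counter values $(i,j)$ are represented by resetting both clocks $x,y$ at a date $D=2^i3^j7^k$, initially $D=1$. Until $x$ is next reset, $D$ is available as $\gamma-x$.

To increment the counter of $p\in\{2,3\}$, reset both clocks at date $pD$. To test it, reset $y$ alone at unit intervals up to date $2D$, counting these $D$ ticks modulo $p$ in the state. If $p$ divides $D$, decrement by resetting both clocks at $7D/p$. Otherwise take the zero branch and reset both at $7D$. Both dates exceed $2D$, and all guards are linear. ∎

## 7. Case Study

We adapt the resource example of [3] to a lease which expires on day 8. Let $k>1$ be rational.

1. Party $B$ may send reminders, each halfway between the previous one (initially day 0) and day 8.
2. $B$'s first demand comes as long after day 8 as the last reminder came before it. Each further demand comes when the overdue time has grown by the factor $k$.
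3. Party $A$ must release the resource within one day of each demand.
4. $A$ must not release it during a transaction which runs from day 14 to day 15.

The automaton has the transitions below, all of which reset $x$.

| From | To | Label | Guard |
|---|---|---|---|
| $q_0,q_1$ | $q_1$ | $B:\mathit{remind}$ | $\gamma+x=8$ |
| $q_1$ | $q_2$ | $B:\mathit{demand}$ | $2\gamma-x=16$ |
| $q_2$ | $q_2$ | $B:\mathit{demand}$ | $(k-1)(\gamma-8)=kx$ |

State $q_2$ carries the persistent norm $\mathcal O_{x\le1}(A:\mathit{release})$ and the ephemeral norm $\mathcal F_{14\le\gamma\le15}(A:\mathit{release})$. Their predicates are jointly satisfiable, so the analysis of [3] reports a possible conflict for every $k$.

Acceleration shows that demands fall on the dates $r=8+2^{3-i}k^j$ with $i\ge1$ and $j\ge0$. A conflict requires $13\le r\le15$.

For $k=2$, Theorem 3 applies. No power of two lies in $[5,7]$, so the contract is conflict-free. For $k=3$, there can be reminders on days 4 and 6, a demand on day 10 which $A$ meets, and another demand on day 14. The whole window for the second release is prohibited, so this conflict is fatal.

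## 8. Conclusions

For linear timed contract automata with one resettable clock, conflict detection is equivalent to $\mathrm{Pow}$, and the detection of fatal conflicts is undecidable. Whether $\mathrm{Pow}$ itself is decidable remains open. Our lower bounds for these automata use several independent rates and arbitrarily close resets, and excluding either feature gives a complete algorithm. We have not determined how many independent rates are needed to make fatal conflicts undecidable.

## A. Proofs

### Proof of Lemma 1

A predicate has expired at $(r,t)$ iff it is false on the cell of that point and on all higher cells of its stack. The effect of an event therefore depends only on the mode, the label and the cell in which it occurs.

During a leg, $r$ is fixed until the final reset, if there is one. The start and the events of the leg thus give a non-decreasing sequence of cells in one stack, in which only bands may repeat. Conversely, every such sequence from the cell of $(r,t)$ to that of $(r,t')$ is realised by increasing dates from $t$ to $t'$, because the fibres of bands are open intervals. The question is therefore one of reachability in a finite graph of modes and cells. ∎

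### Proof of Lemma 2

If $M$ is spaced, a path within $[0,B]$ has at most $B/\delta$ steps, and we compose that many formulae. Now let $M$ be linear.

*Partitioning the dates.* Cut $[0,B]$ into finitely many rational points and open intervals. Include as a cut point every $p\in[0,B]$ such that a non-diagonal line of the decomposition passes through $(p,p)$. Refine until, for each open interval $I$, all non-diagonal lines meeting $I\times I$ pass through a single rational point $(p,p)$ with $p\notin I$. If no such line meets the square, take any rational $p\notin I$.

This is achieved by making the intervals short enough. A line parallel to the diagonal misses all sufficiently small squares $I\times I$. A line crossing the diagonal at $(p,p)$ meets $I\times I$ only if $I$ is within $C|I|$ of $p$, where $C$ depends only on the line. There are finitely many lines, so eventually at most one crossing point is involved in each square.

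*One interval.* On $I$, the sign of $r-p$ is constant. Inside $I\times I$, each relation $\to$ is therefore a constraint on the positive ratio $(r'-p)/(r-p)$, obtained by comparing it with rates and with $1$.

Represent these relations by a finite multigraph on modes. Each edge is labelled by a set of ratios, which is either a single rate or an open interval with rational or infinite endpoints. Since $r<r'$, we may take all labels inside $(1,\infty)$ if $p$ is to the left of $I$, and inside $(0,1)$ if it is to the right.

For $r,r'\in I$, we have $(s,r)\to^*(s',r')$ iff $(r'-p)/(r-p)$ belongs to the product of the labels along some path from $s$ to $s'$. Indeed, any choice of factors gives increasing intermediate dates, and these lie in $I$ because the endpoints do.

Multiplication is commutative, so the product depends only on how often each edge is used. By Parikh's theorem, the union of these products is effectively a finite union of sets
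$$\Lambda_0\,\Lambda_1^*\cdots\Lambda_k^*,\qquad\text{where }\Lambda^*=\bigcup_{i\ge0}\Lambda^i .$$
Each $\Lambda_i$ is a product of labels. It is therefore either an open interval or a singleton containing a product of rates.

If $\Lambda=\{a\}$, then $\Lambda^*=a^{\mathbb N}$, which is defined by a power predicate and a comparison with $1$. If $\Lambda=(a,b)$ with $1\le a<b\le\infty$, choose $i\ge1$ with $b^i>a^{i+1}$. From the $i$-th power onwards, consecutive powers of $\Lambda$ overlap and have union $(a^i,\infty)$. So $\Lambda^*$ is a computable finite union of intervals. Intervals below $1$ are handled by taking reciprocals. This gives an existential formula for paths within $I$.

*Composing.* An increasing path never returns to a piece of the partition after leaving it. The whole relation is thus a finite union of finite compositions of these formulae and single steps. ∎

### Proof of Lemma 3

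We implement one instruction from offset $o$ to offset $o'=o+6\beta$, and then concatenate. Every transition which completes the instruction includes the guard $|t-o'|<\beta$.

For *add* $c$, use the guard $t-o'=r-o+c$. For a test, use $t-o'=r-o\ \land\ r-o\in I$.

For *move* $G$, if $r=o$, go directly to the exit at $t=o'$. Otherwise put $p=o+3\beta$, record the sign $\sigma$ of $r-o$ in the state, and choose generators $g<1$ of $G$. Then proceed as follows.

1. Reset at $t=p-\sigma(r-o)$.
2. Allow self-loops with guard $p-t=g(p-r)$, for each generator $g$.
3. Reset at $t=2p-r$.
4. Allow self-loops with guard $t-p=g^{-1}(r-p)$, for each generator $g$.
5. Exit at $t=o'+\sigma(r-p)$.

After step 1, the distance to $p$ is $|z|$. Steps 2 and 4 together multiply it by an arbitrary element of $G$, and step 3 preserves it. Dates increase strictly through steps 1 to 4. The exit guard holds exactly when the resulting distance is below $\beta$, and then $r<o+4\beta<t$. The first transition always occurs after $o+2\beta$. ∎

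### Proof of Lemma 4

Write $\Phi$ as a disjunction of systems of atoms $G>0$ and $G=0$. Split further so that each system contains $\sigma_in_i\ge0$ for every $i$, with $\sigma_i=\pm1$. This constraint is the strict inequality $2\cdot2^{\sigma_in_i}-1>0$.

For an equation $G=0$, take a positive integer $Q$ divisible by the denominators of its coefficients and by the numerators and denominators of its bases. Then $G'=Q^{1+\sum\sigma_in_i}G$ is an exponential sum which takes integer values under the sign constraints. Replace $G=0$ by $1-G'^2>0$.

Finally, $G_1,\dots,G_k$ are all positive at $n$ iff
$$1-\sum_{i=1}^k\big(2^{a_i}3^{b_i}G_i(n)-1\big)^2>0$$
for some integers $a_i,b_i$. A non-positive $G_i(n)$ makes its square term at least $1$. The converse follows from the density of $2^{\mathbb Z}3^{\mathbb Z}$ in $\mathbb R_{>0}$. ∎

### Proof of Lemma 5

Suppose that the whole sum vanishes but the sum of some class does not. Partition the terms into minimal vanishing subsums. One of these, with index set $I$, contains indices $i,i'$ of different classes.

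Dividing this subsum by its $i'$-th term gives a non-degenerate solution of
$$\sum_{j\in I\setminus\{i'\}}(-c_j/c_{i'})\,y_j=1$$
with all $y_j\in\langle\Gamma,\xi\rangle$. The exponent of $\xi$ in $y_i$ is $\kappa(l_i-l_{i'})$, so this solution determines $\kappa$.

There are at most $N2^N$ choices of $(I,i')$, and the resulting equations do not depend on $\kappa$. By Fact 2, any integer
$$J\ \ge\ N2^N\exp\big((6N)^{3N}(N(\operatorname{rank}\Gamma+1)+1)\big)$$
suffices. ∎

### Proof of Theorem 2

Apply Lemma 4, and let $\Pi_\kappa$ contain the programs for all the resulting sums and all orderings of their terms. Use the same primes $\omega,\pi_{1,1},\dots,\pi_{1,e}$ throughout, chosen fresh for all these sums. It suffices to treat one sum $F$, since we can take the largest of the bounds $\beta$ and add the bounds $J$ over all sums and orderings.

*Part 1.* Suppose that $F(n)>0$ and that $n$ begins with $\nu$. Put $C=2m+3\omega+1$. Choose the gauge coordinate so that $C\,2^{n_d}\le F(n)<2C\,2^{n_d}$, and take the ordering in which $\chi_1(n)\le\dots\le\chi_m(n)$. Put
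$$A_j=\chi_j(n)/\chi_1(n),\qquad f=\sum_jc_jA_j .$$
Then $CA_{j_0}\le f<2CA_{j_0}$. Let $B_j$ be the element of $A_j\pi_j^n\omega^{\mathbb Z}$ in $[A_j,\omega A_j)$.

Drop and lift $a_j$ at $A_j$, and $b_j$ at $B_j$. Perform each addition of $\pm K_1c_i$ at $A_i$, and finish with the head at $[\nu]$. Every move belongs to the required group. All contributions to $S$ cancel, so the final test succeeds.

It remains to check the bound and the sign test. Assign level $j$ to the visits to $A_j$ and $B_j$, and level $1$ to the final position. At level $j$ we have $h\ge A_j$. Every pebble then present has index at most $j$, and at most one of them is a $b$-pebble. The pebbles and the input $-[\nu]$ therefore contribute to $S$, in absolute value, less than
$$(2m+2\omega+\omega)A_j=(C-1)A_j .$$

The rest of $S$ comes from step 2(b).

- During the descent to the sign test, at a level $j\ge j_0$, it is $K_1$ times $f$ with some terms of index at most $j$ omitted. Its absolute value is below $2(2CA_j+A_j/2)=(4C+1)A_j$.
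- While the terms are being removed, at level $i$, it contains only terms of index at most $i$. Its absolute value is at most $A_i$.
- At all other times it is zero.

Hence $|z|<5C$ throughout, and we take $\beta=5C$. At the sign test,
$$S>(C-\tfrac12)A_{j_0}-(C-1)A_{j_0}>0 .$$

*Part 2.* Consider any run from $-[\nu]$. The number $[\nu]$ and all head positions lie in $\Gamma$. The final equation $S=0$ has the form in Lemma 5, after we absorb the powers of two in the weights into the $u_i$ and omit zero terms. Class $0$ consists of the input and the final addition. Class $1$ consists of the additions in step 2(b). Each pebble has a class of its own.

The coefficients and classes depend on neither $\kappa$ nor $\nu$. So, for all but at most $J$ values of $\kappa$, every run lifts each pebble where it was dropped and ends with the head at $[\nu]$. Fix such a $\kappa$, and let $A_j$ and $B_j$ now denote the positions of $a_j$ and $b_j$ in the given run.

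Step 1 gives $A_1=1$ and $A_j\in H$. Step 2(a) gives $B_j=A_j\pi_j^{n(j)}\omega^{k_j}$ for some $n(j)\in\mathbb Z^d$ and $k_j\in\mathbb Z$. Step 2(c) gives, for $j<m$,
$$B_j/B_{j+1}=\omega^k\theta_j(n')/\theta_{j+1}(n')$$
for some $k$ and $n'$.

Comparing the exponents of the primes $\pi_{j,i}$ and $\pi_{j+1,i}$ yields $n(j)=n'=n(j+1)$. Thus all the $n(j)$ equal one vector $n$. Comparing the primes that occur in $H$ yields $A_j/A_{j+1}=\chi_j(n)/\chi_{j+1}(n)$, and hence $A_j=\chi_j(n)/\chi_1(n)$. Since $[\nu]/B_1\in G_0$, the vector $n$ begins with $\nu$.

At the sign test, the pebbles present are $a_1,\dots,a_{j_0-1}$ and $b_{j_0}$. They and the input contribute negatively, and each pebble has weight at least $1$. Since $K_1|c_j|\le1$ and $c_{j_0}=0$,
$$0<S\le K_1\sum_{j>j_0}c_jA_j-\sum_{j<j_0}A_j\le K_1\sum_jc_jA_j=\frac{K_1F(n)}{\chi_1(n)} .$$
Therefore $F(n)>0$. ∎

### Proof of Lemma 6

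*Computations as words.* Take a deterministic Turing machine which starts on a blank one-way tape and never moves off its left end. Write its configurations as consecutive rows of $W-1$ cells, each preceded by $\#$. Identify the tape symbols, the state-symbol pairs and $\#$ with $0,\dots,k-1$. Let $f$ be the usual local update rule, extended to preserve $\#$ and to erase a head which moves onto $\#$.

The machine halts iff there are $W\ge2$, $N\ge1$ and a word $w_0\dots w_{N+W}$ such that:

- (a) $w_0=w_W=\#$, $w_1$ is the initial state over a blank, and $w_i$ is blank for $1<i<W$;
- (b) $w_{i+W}=f(w_{i-1},w_i,w_{i+1})$ for $1\le i\le N$;
- (c) $w_N$ contains the halting state.

*Reading symbols.* The parameters $\nu$ are $W$, $N$ and the integer exponents in
$$u=2^{a_1}3^{b_1},\qquad v=2^{-a_2}3^{b_2},\qquad c=2^{a_3}3^{b_3}.$$
Call them *admissible* if $W\ge2$, $N\ge1$, $a_1,a_2\ge1$ and $u,v>1$. Put
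$$D=\{2^a3^b: 0\le a<a_1+a_2,\ b\in\mathbb Z\}.$$
For $y=2^a3^b\in D$, let $y^+=yu$ if $a<a_2$, and let $y^+=yv$ otherwise. Then $y^+\in D$.

Call $[y,y^+)$ a *gap*, and divide it into $k$ equal half-open parts numbered $0,\dots,k-1$. The symbol $\sigma$ is *readable at* $i$ if $1+c(11k)^i$ lies in part $\sigma$ of some gap.

Readability is a condition with the exponents of $y$ existentially quantified. Linear inequalities between integer variables are conditions too, since they can be exponentiated. We can therefore write a condition $\Phi$ such that $\exists\mu\,\Phi(\nu,\mu)$ says: either $\nu$ is inadmissible, or some readable symbols violate an instance of (a), (b) or (c). We show that $\exists\nu\,\forall\mu\,\neg\Phi$ holds iff the machine halts.

*From parameters to a computation.* For admissible $\nu$, the sequence $1,1^+,1^{++},\dots$ is increasing and unbounded, so the gaps cover $[1,\infty)$. Some symbol is thus readable at each position. If $\forall\mu\,\neg\Phi(\nu,\mu)$, any choice of readable symbols satisfies (a)–(c), and the machine halts.

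*From a computation to parameters.* Given a word $w_0\dots w_L$, it suffices to choose admissible $u,v,c$ such that $w_i$ is the only symbol readable at $i$, for each $i\le L$.

Start with $(u,v)=(2,3/2)$, and repeatedly divide the larger number by the smaller. The pair remains admissible and remains a basis of $2^{\mathbb Z}3^{\mathbb Z}$. This is the subtractive Euclidean algorithm on two incommensurable logarithms. Both logarithms tend to zero, and their order swaps infinitely often. Just before a swap, the larger is less than twice the smaller. We may thus assume that $\log u,\log v\in[\lambda,2\lambda]$, with $\lambda>0$ as small as we wish.

For such a basis the gaps are disjoint. Indeed, the exponent of $2$ in $u^iv^j$ is $a_1i-a_2j$. Changing $(i,j)$ by $(1,-1)$ changes this exponent by $a_1+a_2$. So $D$ has exactly one element for each value of $i+j$, and $y\mapsto y^+$ increases that value by one. Hence $y^+$ is the successor of $y$ in $D$.

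Take $\lambda$ so small that $11\lambda(11k)^L\le1$ and $2(e^{2\lambda}-1)\le5\lambda$. Gaps starting in $[1,2]$ then have lengths between $\lambda$ and $5\lambda$. Every open subinterval of $[1,2]$ of length at least $11\lambda$ therefore contains a whole gap, whose parts have length at least $\lambda/k$.

Put $I_0=(0,11\lambda)$. Suppose that $i\le L$ and that $I_i\subseteq I_0$ is an open interval with $(11k)^i|I_i|\ge11\lambda$. Then $1+(11k)^iI_i$ lies in $[1,2]$ and contains a gap. Let $I_{i+1}\subseteq I_i$ be the preimage of the interior of part $w_i$ of that gap. It satisfies $(11k)^{i+1}|I_{i+1}|\ge11\lambda$, so the construction continues.

By density, choose $c\in I_{L+1}\cap2^{\mathbb Z}3^{\mathbb Z}$. Then $w_i$ is readable at each $i\le L$, and no other symbol is, because the gaps are disjoint. ∎
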